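\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1.}}}

\begin{document}
\title{A short proof of the Brownian bridge limit for\\
pairwise inner products on high-dimensional hyperspheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Pham proved that the Kolmogorov--Smirnov statistic of the pairwise
inner products of $n$ uniform points on $\Sp$ converges to the supremum of the
absolute value of a Brownian bridge whenever $n$ and $p$ both diverge. We give
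a short, elementary proof of this theorem, again with no relation between $n$
and $p$. It rests on one observation: each nonzero term in the $k$-th moment of
the empirical process involves at most $k$ sample points. This gives both the
finite-dimensional limits and the control of oscillations, and it replaces a
martingale central limit theorem, two total variation estimates and a maximal
inequality for degenerate U-processes. We also include short proofs of the
accompanying model-free results, among them a finite-sample version of the
$1/n$ information lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}

Deciding whether observed directions are uniformly distributed is one of the
oldest questions in directional statistics. Given an i.i.d.\ sample
$\bm X_1,\dots,\bm X_n$ from a law $\mu$ on the unit sphere
$\Sp\subset\mathbb R^p$, and writing $\mu_0$ for the uniform law, one tests
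\[
H_0:\mu=\mu_0\qquad\text{against}\qquad H_1:\mu\neq\mu_0 .
\]
For large $p$, \citet{JP} proposed to compare the empirical distribution of the
$N:=\binom n2$ inner products with the null distribution function $m$ of
$\bm X_1^\top\bm X_2$, through
\begin{equation}\label{Tn}
T_n:=\sup_{t\in[-1,1]}\Big|\frac1N\sum_{1\le i<j\le n}
\one_{\{\bm X_i^\top\bm X_j\le t\}}-m(t)\Big| .
\end{equation}
Their main limit theorem (Theorem 1 there and below) says that, under $H_0$,
$\sqrt N\,T_n$ has the same limit as if the inner products were independent. It
holds however slowly $p$ grows, even though for $p\ll n$ the Gram matrix has low
rank and its entries are far from jointly independent. The purpose of this
article is to give a simple proof of that theorem.

\subsection{Related literature}

The only earlier proof that we know is the one in \citet[Section 9.1 and
Appendices A.1, A.7]{JP}. It has three parts.
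\begin{enumerate}
\item \textit{A martingale central limit theorem.} The finite-dimensional limits
are derived from \citet[Corollary 3.1]{HH}, which calls for a Lindeberg condition
and for convergence of the conditional variances.
\item \textit{Total variation estimates.} The conditional variances are handled
by a Gaussian representation of pairs of projections, the bound of \citet{DF},
and a comparison of bivariate normal densities.
\item \textit{A maximal inequality.} An inequality of \citet{CFU} for degenerate
U-processes over VC-type classes is applied once on compact intervals and again
to the tails.
\end{enumerate}
Central limit theorems for a single degenerate U-statistic with a varying kernel
go back at least to \citet{Hall} and \citet{deJong}; for high-dimensional
spheres, see \citet{PV} and \citet{EGV}. These results do not control the
supremum in \eqref{Tn}.

Several ideas in our proof have precedents. Comparing the moments of a sum over
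the edges of a graph with those of a sum of independent edge variables is the
method that \citet{BDM} used for monochromatic edges in random colorings. The
pairwise independence of the inner products is well known \citep{CFJ}, and Jiang
and Pham give it as part of the intuition for their theorem. They also use the
case $k=4$ of the count in our Step 1, for a different purpose
\citep[Appendix A.6]{JP}. Dyadic chaining is due to Kolmogorov, and controlling
an empirical process through fourth moments and monotonicity is classical
\citep[Section 22]{Bil}.

\subsection{Our contribution}

\begin{itemize}
\item \textit{\textbf{Null distribution.}} We show that a single moment expansion
does the work of all three parts above. The $k$-th moment is a combination, with
bounded total weight, of expectations that each involve at most $k$ points. The
limit $p\to\infty$ is therefore needed only for a \emph{fixed} number of points,
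where it is the ordinary central limit theorem. We never classify the terms of
the expansion or compute their limits. For $k=4$, the same expansion bounds the
increments of the process. The complete proof is Section \ref{pf1}, and it uses
no other result of this paper or of \citet{JP}.

\item \textit{\textbf{Model-free results.}} For completeness we also prove the
other model-free statements of \citet{JP}. For the lower bound we give a
different argument, which needs neither Bessel functions nor local asymptotic
normality and works for all $n,p\ge2$. The consistency proof is a shortened form
of theirs, and the proof of the characterization is a known one.
\end{itemize}

Section \ref{results} states the results, Section \ref{remarks} collects some
remarks, and Section \ref{proofs} gives the proofs.

\section{Null distribution and model-free results}\label{results}

\subsection{Notation and preliminaries}

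We always assume $n,p\ge2$, so that $m$ is a continuous increasing bijection from
$[-1,1]$ to $[0,1]$. The standard normal distribution function is $\Phi$, and
$\|\cdot\|_\infty$ is the supremum norm on $[0,1]$. The Brownian bridge $B$ is the
continuous centered Gaussian process on $[0,1]$ with
$\E B_uB_v=\min\{u,v\}-uv$.

Besides the classical central limit theorems, the law of large numbers and the
Cram\'er--Wold device, we use two textbook facts. The first is the
\emph{method of moments}: if all moments of a sequence of random variables
converge to those of a normal law, then the sequence converges to that law in
distribution. The second is \emph{P\'olya's theorem}: if distribution functions
converge pointwise to a continuous distribution function, then they converge
uniformly.

\subsection{The null distribution}

\begin{thm}[{\citealp[Theorem 1]{JP}}]\label{null}
Under $H_0$, if $\min\{n,p\}\to\infty$, then
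\[
\sqrt{\frac{n(n-1)}2}\;T_n\xrightarrow{d}\max_{u\in[0,1]}|B_u| .
\]
\end{thm}

Hence the test $\phi_n:=\one_{\{\sqrt N\,T_n\ge c_\alpha\}}$ has asymptotic level
$\alpha$ when $c_\alpha$ is the $(1-\alpha)$-quantile of $\|B\|_\infty$.

\subsection{Characterization, consistency and lower bound}

The population version of $T_n$ is
\[
d(\nu,\mu_0):=\sup_{t\in[-1,1]}
\big|\PP_\nu(\bm X_1^\top\bm X_2\le t)-m(t)\big| .
\]
It vanishes only at the uniform law.

\begin{prop}[{\citealp[Proposition 1]{JP}}]\label{char}
If $\nu$ is a Borel probability measure on $\Sp$ with $d(\nu,\mu_0)=0$, then
$\nu=\mu_0$.
\end{prop}

Jiang and Pham derive this from the Lebesgue differentiation theorem. It is also
the equality case of the inequalities of \citet{Sid}, and the moment tensor proof
that we recall below can be found in \citet[Section 2]{Tan}.

The next two theorems identify $1/n$ as the minimax separation rate for $d$.

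\begin{thm}[{\citealp[Theorem 2]{JP}}]\label{cons}
Let $\mu_n$ be probability measures on $\mathbb S^{p_n-1}$, with $p_n\ge 2$
arbitrary. If $n\,d(\mu_n,\mu_0)\to\infty$, then $\PP_{\mu_n}(\phi_n=1)\to1$.
\end{thm}

\begin{thm}\label{lower}
For all $n,p\ge2$ and every test $\phi:(\Sp)^n\to\{0,1\}$,
\[
\PP_{\mu_0}(\phi=1)+\sup_{\nu:\;d(\nu,\mu_0)\ge 1/(100n)}\PP_\nu(\phi=0)\ge\frac12 .
\]
\end{thm}

This implies Theorem 3 of \citet{JP}, which gives the bound $1/4$ in the limit
$\min\{n,p\}\to\infty$, at separation $\varepsilon/n$ for sufficiently small
$\varepsilon$.

\section{Conclusions and remarks}\label{remarks}

Theorem \ref{null} needs no growth condition because the error made by treating
the inner products as independent is, for each moment, bounded by a quantity that
does not involve $n$; see \eqref{compare}. We add three remarks.
\begin{enumerate}
\item The proof applies to the whole empirical process $S_n$ defined in
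\eqref{Sn}. Its last paragraph remains valid when $\|\cdot\|_\infty$ is replaced
by any measurable functional that is Lipschitz for the supremum norm. For
example, the $L^2$ norm gives
$\int_0^1S_n(u)^2\,du\xrightarrow{d}\int_0^1B_u^2\,du$.
\item The sphere enters only through Lemma \ref{local}. The conclusion holds for
any sequence of arrays $(U_e)$ that have the two properties in that lemma and are
invariant in law under relabeling of the vertices.
\item We do not treat the results of \citet{JP} on specific families of
alternatives, such as the Fisher--von Mises--Langevin, Watson and
low-dimensional models.
\end{enumerate}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{null}}\label{pf1}

Let $\bm X_1,\bm X_2,\dots$ be i.i.d.\ uniform on $\Sp$. We call the indices
\emph{vertices} and the two-element sets of indices \emph{edges}, and we write
$\mathcal E_k$ for the set of edges inside $\{1,\dots,k\}$. For $e=\{i,j\}$, put
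$U_e:=m(\bm X_i^\top\bm X_j)$. The substitution $u=m(t)$ gives
\begin{equation}\label{Sn}
\sqrt N\,T_n=\|S_n\|_\infty,\qquad\text{where}\qquad
S_n(u):=\frac1{\sqrt N}\sum_{e\in\mathcal E_n}\big(\one_{\{U_e\le u\}}-u\big).
\end{equation}
For comparison, let $(V_e)$ be i.i.d.\ uniform variables on $[0,1]$, one for each
edge.

\begin{lemma}\label{local}
\textup{(i)} If $i\in e$, then $U_e$ is uniform on $[0,1]$ and independent of the
family $(U_{e'}:i\notin e')$. In particular, the $U_e$ are pairwise independent.

\noindent\textup{(ii)} For fixed $k$, we have
$(U_e)_{e\in\mathcal E_k}\xrightarrow{d}(V_e)_{e\in\mathcal E_k}$ as $p\to\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{local}.}
(i) Let $e=\{i,j\}$. By rotational invariance, the conditional distribution
function of $\bm X_i^\top\bm X_j$ given $(\bm X_l)_{l\ne i}$ is $m$.

(ii) Write $\bm X_i=\bm Z_i/\|\bm Z_i\|$ with independent standard Gaussian
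vectors $\bm Z_i\in\mathbb R^p$. The vector
$(\bm Z_i^\top\bm Z_j)_{i<j\le k}$ is a sum of $p$ i.i.d.\ centered vectors with
identity covariance, and $\|\bm Z_i\|^2/p\to1$ in probability. By the central
limit theorem, $(\sqrt p\,\bm X_i^\top\bm X_j)_{i<j\le k}$ converges to a vector
of independent standard normals. By P\'olya's theorem,
$m(x/\sqrt p)\to\Phi(x)$ uniformly in $x$. Thus
$U_{\{i,j\}}=\Phi(\sqrt p\,\bm X_i^\top\bm X_j)+o(1)$, and (ii) follows.
\hfill$\square$

\step{Step 1: The $k$-th moment involves only $k$ points at a time}
Let $h$ be a step function on $[0,1]$ with $\int_0^1h=0$, and put
$W_n:=N^{-1/2}\sum_{e\in\mathcal E_n}h(U_e)$. For $k\ge2$, expand $\E W_n^k$ as a
sum over tuples $(e_1,\dots,e_k)\in\mathcal E_n^k$. If some vertex occurs exactly
once in a tuple, then by Lemma \ref{local}(i) the factor containing it is
centered and independent of the others, so the term vanishes. Let
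$\mathcal A_{n,k}$ be the set of the remaining tuples.

A tuple in $\mathcal A_{n,k}$ has $2k$ endpoints and hence at most $k$ distinct
vertices. It can be specified by listing $k$ vertices and then picking each
endpoint from the list, so $|\mathcal A_{n,k}|\le n^kk^{2k}$. As $n^2\le4N$, we
obtain
\begin{equation}\label{expand}
\E W_n^k=N^{-k/2}\sum_{(e_1,\dots,e_k)\in\mathcal A_{n,k}}\E\prod_{s=1}^kh(U_{e_s}),
\qquad |\mathcal A_{n,k}|\le C_kN^{k/2},
\end{equation}
where $C_k$ depends only on $k$.

\step{Step 2: Finite-dimensional convergence}
The expansion \eqref{expand} also holds for
$W_n^*:=N^{-1/2}\sum_{e\in\mathcal E_n}h(V_e)$, with $V$ in place of $U$. Both
arrays are invariant in law under relabeling of the vertices, so each tuple in
$\mathcal A_{n,k}$ may be moved into $\{1,\dots,k\}$. Subtracting the two
expansions gives
\begin{equation}\label{compare}
\big|\E W_n^k-\E(W_n^*)^k\big|\le C_k\max_{e_1,\dots,e_k\in\mathcal E_k}
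\Big|\E\prod_{s=1}^kh(U_{e_s})-\E\prod_{s=1}^kh(V_{e_s})\Big| .
\end{equation}
The right-hand side does not involve $n$. It tends to $0$ as $p\to\infty$ by
Lemma \ref{local}(ii), because each of the finitely many products is a bounded,
almost everywhere continuous function on $[0,1]^{\mathcal E_k}$.

Now $W_n^*$ is a normalized i.i.d.\ sum, so it converges in distribution to
$\mathcal N(0,\int h^2)$. Its moments of every order are bounded in $n$ by
\eqref{expand}, so they converge as well. By \eqref{compare} and the method of
moments, $W_n\xrightarrow{d}\mathcal N(0,\int h^2)$. For a finite linear
combination $h=\sum_lc_l(\one_{[0,u_l]}-u_l)$, we have $W_n=\sum_lc_lS_n(u_l)$ and
$\int h^2=\Var\big(\sum_lc_lB_{u_l}\big)$. By the Cram\'er--Wold device, the
finite-dimensional distributions of $S_n$ converge to those of $B$.

\step{Step 3: Increments}
Let $0\le u<v\le1$ with $\delta:=v-u\ge1/N$. Apply \eqref{expand} with $k=4$ and
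$h=\one_{(u,v]}-\delta$, for which $|h|\le1$ and $\int|h|\le2\delta$. Each of the
$N$ tuples with $e_1=e_2=e_3=e_4$ contributes at most $2\delta$ to the sum. Every
other tuple contains two distinct edges $e,e'$, and contributes at most
$\E|h(U_e)h(U_{e'})|\le4\delta^2$ by pairwise independence. Therefore, with
$C:=2+4C_4$,
\begin{equation}\label{incr}
\E\big(S_n(v)-S_n(u)\big)^4\le\frac{2\delta}N+4C_4\delta^2\le C\delta^2 .
\end{equation}

\step{Step 4: From a finite grid to the supremum}
Put $J:=\lfloor\log_2N\rfloor$, $\pi_j(u):=2^{-j}\lfloor2^ju\rfloor$ and
\[
\Delta_j:=\max_{1\le l\le2^j}\big|S_n(l2^{-j})-S_n((l-1)2^{-j})\big| .
\]
For $j\le J$, bounding the maximum by a sum and using \eqref{incr} gives
$\E\Delta_j^4\le C2^{-j}$, so $\E\Delta_j\le C^{1/4}2^{-j/4}$. The points
$\pi_j(u)$ and $\pi_{j-1}(u)$ are equal or adjacent in the grid of mesh $2^{-j}$,
so $\|S_n\circ\pi_j-S_n\circ\pi_{j-1}\|_\infty\le\Delta_j$. Since
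$u\mapsto S_n(u)+\sqrt N\,u$ is nondecreasing, we also have
\[
-\sqrt N\,2^{-J}\le S_n(u)-S_n(\pi_J(u))\le\Delta_J+\sqrt N\,2^{-J}.
\]
Adding these bounds and using $2^{-J}\le2/N$, we get, for $r\le J$ and an
absolute constant $C'$,
\begin{equation}\label{grid}
\E\|S_n-S_n\circ\pi_r\|_\infty
\le\sum_{j=r+1}^J\E\Delta_j+\E\Delta_J+\frac2{\sqrt N}
\le C'2^{-r/4}+\frac2{\sqrt N}.
\end{equation}

Finally, let $f:\mathbb R\to\mathbb R$ be bounded and $1$-Lipschitz. For fixed
$r$, Step 2 gives
$\|S_n\circ\pi_r\|_\infty\xrightarrow{d}\|B\circ\pi_r\|_\infty$. Together with
\eqref{grid}, this yields
\[
\limsup_{\min\{n,p\}\to\infty}
\big|\E f(\|S_n\|_\infty)-\E f(\|B\circ\pi_r\|_\infty)\big|\le C'2^{-r/4}.
\]
Let $r\to\infty$. Since $B$ has continuous paths, we conclude that
$\E f(\|S_n\|_\infty)\to\E f(\|B\|_\infty)$, which proves the theorem.
\hfill$\square$

\subsection{Proof of Theorem \ref{cons}}

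We use the two cases of \citet[Section 9.2]{JP}, but work at a single threshold,
so that no maximal inequality is needed. Choose $t_n$ such that
$\theta_n:=\PP_{\mu_n}(\bm X_1^\top\bm X_2\le t_n)$ satisfies
$|\theta_n-m(t_n)|\ge d(\mu_n,\mu_0)/2$. Then $a_n:=\sqrt N(\theta_n-m(t_n))$
satisfies $|a_n|\to\infty$. Put
$g(\bm x):=\PP_{\mu_n}(\bm x^\top\bm X_1\le t_n)-\theta_n$. The Hoeffding
decomposition gives $\sqrt N\,T_n\ge|a_n+L_n+Q_n|$, where
\[
L_n:=\frac{n-1}{\sqrt N}\sum_{i=1}^ng(\bm X_i),\qquad
Q_n:=\frac1{\sqrt N}\sum_{i<j}
\Big(\one_{\{\bm X_i^\top\bm X_j\le t_n\}}-\theta_n-g(\bm X_i)-g(\bm X_j)\Big).
\]
The $N$ terms in the last sum are centered, uncorrelated and of variance at most
$1$, so $\E Q_n^2\le1$. It therefore suffices to show that
$\PP(|a_n+L_n|\le K)\to0$ for each fixed $K$. Passing to subsequences, we may
assume that $\sigma_n^2:=\Var L_n$ is bounded or tends to infinity.

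In the first case, the claim follows from Chebyshev's inequality. In the second,
$L_n$ is a sum of i.i.d.\ centered variables bounded by $\sqrt2$. By the theorems
of Lindeberg and P\'olya, the distribution function of $L_n/\sigma_n$ converges
uniformly to $\Phi$. The event $\{|a_n+L_n|\le K\}$ confines $L_n/\sigma_n$ to a
deterministic interval of length $2K/\sigma_n\to0$, so its probability tends to
$0$. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

Put $a:=p^{1/4}/\sqrt n$. For $\bm b\in\mathbb R^p$ with $\|\bm b\|=a$, let
$\nu_{\bm b}$ be the law of $\bm Y/\|\bm Y\|$, where
$\bm Y\sim\mathcal N(\bm b,I_p)$.

\step{Step 1: Separation}
We show that $d(\nu_{\bm b},\mu_0)\ge1/(100n)$. After a rotation,
$\bm b=(a,0,\dots,0)$. Let $\bm Y'$ be an independent copy of $\bm Y$, and put
$\Psi:=\Phi-1/2$. Given $\bm Y$, the variable $\bm Y^\top\bm Y'$ has law
$\mathcal N(aY_1,\|\bm Y\|^2)$. Given $|Y_1|,Y_2,\dots,Y_p$, the sign of $Y_1$ has
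mean $\tanh(a|Y_1|)$. Since $m(0)=1/2$ and $\Psi$ is odd,
\[
d(\nu_{\bm b},\mu_0)\ge\PP(\bm Y^\top\bm Y'>0)-\frac12
=\E\,\Psi\Big(\frac{aY_1}{\|\bm Y\|}\Big)
=\E\Big[\tanh(a|Y_1|)\,\Psi\Big(\frac{a|Y_1|}{\|\bm Y\|}\Big)\Big].
\]
The last integrand is nonnegative, so we may restrict it to the event
$\{Y_1\ge1+a,\ \sum_{l\ge2}Y_l^2\le2p\}$. By independence and Markov's inequality,
this event has probability at least $(1-\Phi(1))/2>1/13$. On it, using
$1+a\le2p^{1/4}$, we have $\|\bm Y\|^2/Y_1^2\le6p/(1+a)^2$, and so
\[
\frac{a|Y_1|}{\|\bm Y\|}\ge x:=\frac{a(1+a)}{\sqrt{6p}}\in(0,1),
\qquad
\tanh(a|Y_1|)\ge\tanh a\ge\frac a{1+a}.
\]
By concavity, $\Psi(x)\ge x\Psi(1)\ge x/3$. Hence
\[
d(\nu_{\bm b},\mu_0)\ge\frac{a^2}{39\sqrt{6p}}=\frac1{39\sqrt6\,n}>\frac1{100n}.
\]

\step{Step 2: Indistinguishability}
This step is the standard second moment argument for Gaussian means \citep{IS}.
Let $\bm b,\bm b'$ be independent and uniform on $\{\pm a/\sqrt p\}^p$. Write
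$\E_0$ for expectation under $\mathcal N(\bm 0,I_p)^{\otimes n}$. The mixture over
$\bm b$ of the laws $\mathcal N(\bm b,I_p)^{\otimes n}$ has likelihood ratio
$\Lambda=\E_{\bm b}\exp\big(\sum_{i\le n}\bm b^\top\bm Y_i-na^2/2\big)$, and
\[
\E_0\Lambda^2=\E\,e^{n\bm b^\top\bm b'}=\big(\cosh p^{-1/2}\big)^p\le e^{1/2}.
\]
A test $\phi$ based on the directions $\bm Y_i/\|\bm Y_i\|$ is in particular a
test based on the vectors $\bm Y_i$. By Step 1, the left-hand side in Theorem
\ref{lower} is therefore at least
\[
\E_0\big[\phi+(1-\phi)\Lambda\big]\ge\E_0\min\{1,\Lambda\}
=1-\tfrac12\E_0|\Lambda-1|\ge1-\tfrac12\sqrt{e^{1/2}-1}>\tfrac12 .
\]
\hfill$\square$

\subsection{Proof of Proposition \ref{char}}

Let $M_k(\nu):=\int\bm x^{\otimes k}\,d\nu(\bm x)$, so that
$\langle M_k(\nu),M_k(\nu')\rangle=\iint(\bm x^\top\bm y)^k\,d\nu(\bm x)\,d\nu'(\bm y)$.
By rotational invariance, this equals $\int t^k\,dm(t)$ whenever one of the two
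measures is $\mu_0$. If $d(\nu,\mu_0)=0$, it has the same value for $\nu'=\nu$.
Expanding the square gives $\|M_k(\nu)-M_k(\mu_0)\|^2=0$ for all $k$. Thus $\nu$
and $\mu_0$ agree on polynomials, and $\nu=\mu_0$ by the Stone--Weierstrass
theorem. \hfill$\square$

\end{document}
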